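# Approximate Probabilistic Model Checking for the (F,G)-fragment of LTL is EXPSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Křetínský and Esparza translate the (**F**,**G**)-fragment of LTL into deterministic automata in order to speed up model checking of Markov decision processes (MDPs). Their automata are doubly exponential in the worst case, and exact model checking is known to be 2EXPTIME-complete. We determine how much can be saved if the optimal probability is only approximated. For explicitly given MDPs, with the atomic propositions part of the input, we prove that distinguishing probability $1$ from probability at most $2^{-n}$ is EXPSPACE-hard, where $n$ is given in unary. This bound is tight. Although the product of an MDP with their automaton is doubly exponential, the expected number of steps taken outside its end components is singly exponential. Consequently, the probability can be approximated in exponential space, even to exponentially many bits of precision.

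## 1 Introduction

The basic task of probabilistic model checking is to compute the maximal probability with which a Markov decision process (MDP) can be made to satisfy an LTL formula. The usual method builds a deterministic automaton for the formula and analyses its product with the MDP [BK08]. With this application in mind, Křetínský and Esparza [KE12] gave a direct construction of deterministic automata for the (**F**,**G**)-fragment. It yields large savings in practice [CGK13], but its worst-case size is doubly exponential.

Several limits on further improvement are known. Deterministic automata for the fragment can require doubly exponentially many states [AT04]. Games with objectives in the fragment are 2EXPTIME-complete [ALM03], as is model checking of MDPs against full LTL [CY95]. Benedikt, Lenhardt and Worrell [BLW13, Proposition 7.18] adapted the reduction of [ALM03] to show that deciding whether an MDP can achieve probability one is also 2EXPTIME-hard. Kini and Viswanathan [KV17] studied qualitative and exact threshold problems for a range of fragments.

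These results leave open the cost of *approximating* the probability, which is what model checkers usually do. In the negative instances of [BLW13], failure may require chance to follow one particular branch of a doubly exponentially long computation. The probability can therefore be extremely close to one. Such instances do not exclude a much smaller automaton, or a different method, that gets the first digit right.

We settle the complexity of this problem. Throughout, MDPs are given explicitly and the set of atomic propositions is part of the input.

- **Lower bound** (Theorem 15). It is EXPSPACE-hard to distinguish maximal probability $1$ from maximal probability at most $2^{-n}$, for $n$ in unary. Fair coins and logarithmically many propositions suffice.
- **Matching upper bound** (Theorem 24). The maximal probability can be computed with error at most $2^{-k}$ in exponential space, even for $k$ in binary.

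Thus, unless EXPTIME = EXPSPACE, no singly exponential algorithm can replace the construction of [KE12], even if an error of $0.49$ is tolerated. On the other hand, approximation is strictly easier than exact analysis unless EXPSPACE = 2EXPTIME. To our knowledge, both bounds are new.

The closest precursor of the lower bound is the theorem of Condon, Feigenbaum, Lund and Shor [CFLS97] that PSPACE has games against chance whose referee reads only a few bits of the transcript. Their referee has random access to a transcript of fixed format. A small MDP cannot enforce a format of exponential length, and the scheduler may hide unfavourable rounds from an (**F**,**G**)-formula by playing further ones. We therefore design a game of unbounded length in which only polynomially many past moves remain visible, and a lie has to be sustained for a long time to be useful.

We use several known tools: the arithmetization of Shamir and Shen [Sha92, She92], the merging of claims along a curve (see e.g. [ALM+98]), and proofs checkable in polylogarithmic time [BFLS91, BGH+05]. Our schedule of moves is inspired by depth-robust graphs [EGS75]. Nested encodings of exponentially long strings appear in [MT02, ALM03], and we read ours by means of rankers [WI09].

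## 2 Linear Temporal Logic and Markov Decision Processes

This section fixes the logic and the model.

**Definition 1 (The (F,G)-fragment).** *Formulae over a finite set $Ap$ are generated by*

$$\varphi ::= a \mid \neg a \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \mathbf F\varphi \mid \mathbf G\varphi \qquad (a\in Ap).$$

*For $w\in(2^{Ap})^\omega$, let $w_i=w[i]w[i+1]\cdots$. Literals are evaluated on $w[0]$. The word $w$ satisfies $\mathbf F\varphi$ if some $w_i$ satisfies $\varphi$, and $\mathbf G\varphi$ if every $w_i$ does.*

The size of a formula is its length as a string, without sharing of subformulae. We use general negation and $\leftrightarrow$ as abbreviations. The latter is never nested, so expanding them costs a constant factor.

**Definition 2 (MDP).** *An MDP $\mathcal M$ has a finite set $S$ of states, an initial state $s_0$, a labelling $\lambda:S\to 2^{Ap}$, and a finite set $A$ of actions. Each action has a source state and a distribution over successor states, with rational probabilities written in binary. Every state is the source of some action.*

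A *scheduler* chooses an action of the current state, possibly at random and depending on the history. We write $\mathrm{val}(\mathcal M,\varphi)$ for the supremum, over all schedulers, of the probability that the sequence of labels satisfies $\varphi$.

For $E\subseteq A$, let $S_E$ be the set of sources of actions in $E$. A nonempty set $E$ is an *end component* if all successors of its actions lie in $S_E$, and these actions make $S_E$ strongly connected. Under any scheduler, the actions taken infinitely often almost surely form an end component. Conversely, choosing uniformly among the available actions of an end component almost surely visits each of its states infinitely often [BK08].

## 3 Audit Games in the (F,G)-fragment

We first show that the fragment can referee a game with exponentially long moves. A *table* is a function $\{0,1\}^\ell\to\{0,1\}$. An *oracle circuit* is a Boolean circuit that may also contain gates with $\ell$ inputs, each of which returns the addressed entry of a specified table.

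**Definition 3 (Audit game).** *An audit game $\mathcal G$ consists of positive integers $\ell,m,b,q$ in unary, with $q\ge m$, and an oracle circuit $C$. There are registers $0,\dots,m$. Each holds a* record *$(Y,j,r)$, consisting of a table $Y$, a* level *$j\in\{0,\dots,m\}$ and a* coin *$r\in\{0,1\}^b$. Initially all registers hold the* blank *record $(\mathbf 0,m,0^b)$. A play proceeds as follows.*

1. *The prover makes a* move*: he chooses a table $Y$ and a level $j$.*
2. *The move is* audited *with probability $2^{j-q}$ if $j<m$, and with probability $1$ if $j=m$.*
3. *If it is not audited, a uniform coin $r$ is drawn and $(Y,j,r)$ overwrites registers $0,\dots,j$. The play returns to step 1.*
4. *If it is audited, the prover chooses a table $\pi$. Then a uniform bit string $\rho$, of a length specified by $C$, is drawn. The play ends, and the prover wins if $C$ outputs $1$.*

*The inputs of $C$ are $j$, $\rho$, and the levels and coins in the registers. Its oracles are $Y$, $\pi$, and the tables in the registers. The value $\mathrm{val}(\mathcal G)$ is the supremum of the winning probability over all randomized, history-dependent strategies.*

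Register $m$ always holds the blank record, and no other record has level $m$. The expected number of moves is at most $2^q$.

To simulate the game, we use an MDP in which each state carries at most one proposition, called its *letter*. Tables are written with the *table letters* $\mathsf d_0,\mathsf d_1$ and $\mathsf a_{k,0},\mathsf a_{k,1}$ for $1\le k\le\ell$.

*Example 4.* For $\ell=2$, the table with entries $1,0,0,1$ at the addresses $00,01,10,11$ is written

$$\mathsf d_1\,\mathsf a_{2,0}\,\mathsf d_0\,\mathsf a_{2,1}\,\mathsf a_{1,0}\;\;\mathsf d_0\,\mathsf a_{2,0}\,\mathsf d_1\,\mathsf a_{2,1}\,\mathsf a_{1,1}.$$

To look up $01$, start at the right end and move left to the nearest $\mathsf a_{1,0}$, then to the nearest $\mathsf a_{2,1}$, and then to the nearest $\mathsf d$-letter.

We never check that the scheduler respects this format. Instead, we let *every* word define a table.

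**Definition 5 (Table of a word).** *Let $u$ be a finite word with last position $n_0$, and let $y\in\{0,1\}^\ell$. For $k=1,\dots,\ell$, let $n_k$ be the last position at most $n_{k-1}$ carrying $\mathsf a_{k,y_k}$. We put $\mathrm{tab}(u)(y)=e$ if $\mathsf d_e$ is the last $\mathsf d$-letter at a position at most $n_\ell$. If any of these searches fails, the entry is $0$.*

Appending anything other than table letters does not change $\mathrm{tab}(u)$. Moreover, any table $Y$ can be installed after any prefix. Define

$$\mathrm{code}_y=\mathsf d_{Y(y)}\quad(|y|=\ell),\qquad \mathrm{code}_y=\mathrm{code}_{y0}\,\mathsf a_{k,0}\,\mathrm{code}_{y1}\,\mathsf a_{k,1}\quad(|y|=k-1<\ell).$$

In $u\,\mathrm{code}_\varepsilon$, the position $n_k$ immediately follows the block $\mathrm{code}_{y_1\cdots y_k}$, by induction on $k$. Hence $\mathrm{tab}(u\,\mathrm{code}_\varepsilon)=Y$.

**The MDP.** In a *writing phase*, the scheduler emits table letters of its choice for as long as it likes. A *header* is a word $\mathsf c_{1,e_1}\cdots\mathsf c_{h,e_h}$ representing $h$ bits, where $h$ is sufficiently large and unused bits are zero. The MDP operates as follows.

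1. After a writing phase, the scheduler chooses $j$.
2. If $j=m$, the MDP goes to step 4. Otherwise it tosses $q-j$ fair coins and goes to step 4 if all show heads.
3. It emits a header holding $m-j$ and a random $r$, then the markers $\#_0,\dots,\#_j$, and returns to step 1.
4. It emits a header holding $m-j$, and the marker $\#_Y$. After another writing phase, it emits a header holding a random $\rho$, and the marker $\#_\pi$.
5. For each gate $g$ of $C$, including the input gates, the scheduler emits exactly one of $\mathsf v_{g,0}$ and $\mathsf v_{g,1}$. The MDP emits $\mathsf{end}$ and enters an unlabelled sink.

Random bits are emitted as they are tossed. Only $j$ and the position in the current step have to be remembered, so the MDP has polynomial size.

**The formula.** For a pair of letters $\mathsf x_0,\mathsf x_1$ and a formula $\psi$, put

$$\mathrm{Bit}_{\mathsf x}(\psi)=\mathbf F\big(\mathsf x_1\wedge\psi\wedge\neg\mathbf F(\mathsf x_0\wedge\psi)\big).$$

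The formula $V_g=\mathbf F\mathsf v_{g,1}$ gives the value announced for gate $g$. We define a formula $U_g$ giving the value that $g$ should have.

- If $g$ is a Boolean gate, $U_g$ applies its operation to the formulae $V_{g'}$ of its inputs.
- If $g$ is an input gate reading bit $k$ of the header belonging to marker $\#$, then $U_g=\mathrm{Bit}_{\mathsf c_k}(\mathbf F\#)$.
- If $g$ is an oracle gate with inputs $g_1,\dots,g_\ell$, reading the table belonging to marker $\#$, then $U_g=\mathrm{Bit}_{\mathsf d}(\psi_\ell)$, where

$$\psi_0=\mathbf F\#,\qquad \psi_k=\mathbf F\Big(\big((\mathsf a_{k,1}\wedge V_{g_k})\vee(\mathsf a_{k,0}\wedge\neg V_{g_k})\big)\wedge\psi_{k-1}\Big).$$

Here the marker of register $i$ is $\#_i$. Finally, let

$$\varphi_{\mathcal G}=\mathbf F\,\mathsf{end}\;\wedge\;V_{\mathrm{output}}\;\wedge\;\bigwedge_g\,(V_g\leftrightarrow U_g).$$

Since $\psi_k$ contains only one copy of $\psi_{k-1}$, this formula has polynomial length.

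### 3.1 Correctness

We prove that the construction preserves the value and can be repeated.

**Theorem 6.** *Given an audit game $\mathcal G$ and $n\ge1$ in unary, one can construct in polynomial time an MDP $\mathcal M$ and an $(\mathbf F,\mathbf G)$-formula $\varphi$ with $\mathrm{val}(\mathcal M,\varphi)=\mathrm{val}(\mathcal G)^n$. All nonzero transition probabilities are $\frac12$ or $1$, and there are $O(\log(|\mathcal G|+n))$ propositions.*

A run that reaches $\mathsf{end}$ determines a play: the table chosen in a writing phase is $\mathrm{tab}(u)$, where $u$ is the entire word emitted up to the end of that phase. In particular, each table is fixed before the subsequent coins are tossed.

**Proposition 7 (Correctness on runs).** *A run reaching $\mathsf{end}$ satisfies $\varphi_{\mathcal G}$ if and only if the announced gate values are the true ones for the corresponding play, and the output is $1$.*

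*Proof.* Say that $\psi$ *marks* $i\ge-1$ if it holds exactly at the positions $0,\dots,i$. The formula $\mathbf F\#$ marks the last occurrence of $\#$, or $-1$ if there is none. If $\psi$ marks $i$, then $\mathbf F(\chi\wedge\psi)$ marks the last position at most $i$ at which $\chi$ holds, or $-1$ if there is none. Also, $\mathrm{Bit}_{\mathsf x}(\psi)$ holds initially exactly if the last letter from $\{\mathsf x_0,\mathsf x_1\}$ up to position $i$ exists and is $\mathsf x_1$.

All table letters precede step 5, so at their positions $V_g$ equals the announced value of $g$. Hence the formulae $\psi_k$ perform the searches of Definition 5 for the announced address, starting from the last $\#$. Likewise, $\mathrm{Bit}_{\mathsf c_k}(\mathbf F\#)$ reads bit $k$ of the header preceding the last $\#$.

The last $\#_i$ belongs to the record that is in register $i$ at the audit. If $\#_i$ does not occur, all reads return zero, which encodes the blank record. Thus $V_g\leftrightarrow U_g$ says that $g$ is evaluated correctly from the announced values of its inputs. The claim follows by induction over the circuit. □

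*Proof (of Theorem 6).* Let $n=1$. A scheduler can follow any strategy of the prover by writing the words $\mathrm{code}_\varepsilon$ and announcing the true gate values. Conversely, the prover can follow any scheduler. He privately simulates the randomness that the game does not show him, and continues arbitrarily if a writing phase never ends. Runs that do not reach $\mathsf{end}$ violate the formula. So the values agree by Proposition 7.

For general $n$, concatenate $n$ copies of the MDP with disjoint sets of letters, and take the conjunction of their formulae. Letters of other copies do not affect the proof of Proposition 7. Given any history that enters a copy, the probability of completing and winning its play is at most $\mathrm{val}(\mathcal G)$, and this bound can be approached in every copy. The value is therefore $\mathrm{val}(\mathcal G)^n$.

Finally, encode the polynomially many letters by distinct nonempty sets of logarithmically many propositions, and replace each letter in the formula by a conjunction of literals. □

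## 4 An Audit Game for Exponential Space

Fix a language $\mathcal L\in\mathrm{EXPSPACE}$ and an input $x$. There is an interactive proof for $x\in\mathcal L$ with exponentially many rounds. It is not enough to play this proof and audit a random round, since the prover could escape by lying just once. We therefore require each move to answer the claims in *all* registers. A false claim in a high register then keeps returning until that register is overwritten, and overwriting it carries a correspondingly high risk of an audit.

We need two known results. The first is the algebraic core of IP = PSPACE, applied to an exponentially long formula.

**Lemma 8 (Arithmetization [Sha92, She92]).** *There is a polynomial $e$ such that, for every $x$ and $R=2^{e(|x|)}\ge|x|+2$, there are polynomials $P_0,\dots,P_R$ over $\mathrm{GF}(2)$, in $R$ variables and of total degree at most $R$, with the following properties over every finite field $\mathbb K$ of characteristic two.*

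1. *$P_0$ is the constant $1$ if $x\in\mathcal L$, and the constant $0$ otherwise.*
2. *For $d<R$ and $z\in\mathbb K^R$,*
$$P_d(z)=g_d\big(z,P_{d+1}(z^{d,0}),P_{d+1}(z^{d,1})\big),$$
*where $z^{d,0}$ and $z^{d,1}$ arise from $z$ by setting one coordinate, depending on $d$, to $0$ and $1$.*
3. *Given $x$, these points, the functions $g_d$ and the polynomial $P_R$ can be evaluated in time polynomial in $R$ and $|\mathbb K|$.*

*Proof.* Reduce $x$ in exponential time to a quantified Boolean formula with $v$ variables and matrix $\chi$. Arithmetize $\chi$ as a polynomial of degree at most $|\chi|$. Eliminate the quantifiers from the inside, using $P|_0P|_1$ for $\forall$ and $1-(1-P|_0)(1-P|_1)$ for $\exists$. Before each elimination, linearize every variable $z_i$ by passing to $(1-z_i)P|_0+z_iP|_1$.

This takes $v(v+1)$ operations, and all degrees stay at most $\max(|\chi|,2v)$. Pad with dummy variables and further linearizations, and number the polynomials in reverse order. □

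The second result is the existence of efficient probabilistically checkable proofs of proximity.

**Theorem 9 ([BGH+05], building on [BFLS91]).** *Let $\mathcal R$ be a polynomial-time decidable set of pairs of binary strings. There is a probabilistic verifier that receives a string $u$ and the length of a string $y$ in binary, has oracle access to $y$ and to a proof, runs in time polynomial in $|u|+\log|y|$, and satisfies the following.*

1. *If $(u,y)\in\mathcal R$, some proof is accepted with probability $1$.*
2. *If $y$ differs in more than $|y|/20$ positions from every $y'$ of the same length with $(u,y')\in\mathcal R$, every proof is accepted with probability at most $\frac12$.*

We choose the parameters

$$m=\log_2R+1,\qquad q=m+\lceil\log_2(4m)\rceil,\qquad b=q+3m+2,\qquad \mathbb K=\mathrm{GF}(2^b).$$

Then $4m\le2^{q-m}<8m$ and $|\mathbb K|=R^{O(1)}$. Coins are identified with elements of $\mathbb K$. Fix pairwise distinct elements $\xi_{i,0},\xi_{i,1}\in\mathbb K$ for $0\le i\le m$.

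A *message* consists, for each $d=1,\dots,R$, of a curve $\gamma_d:\mathbb K\to\mathbb K^R$ whose coordinates are polynomials of degree at most $2m+1$, and a univariate polynomial $\eta_d$ of degree at most $(2m+1)R$. It is *exact* if $\eta_d=P_d\circ\gamma_d$ for all $d$. We write messages as lists of coefficients, padded with ignored bits to a length $\Lambda=R^{O(1)}$ that is a power of two. Every string of this length is then a message.

Let $\mathrm{Enc}$ be a polynomial-time computable linear code that maps $\Lambda$ bits to $4\Lambda^2$ bits and has relative distance at least $\frac14$. A Reed–Solomon code over $\mathrm{GF}(2\Lambda)$ concatenated with the Hadamard code will do. The *message of a table* is the message whose codeword is nearest to the first $4\Lambda^2$ entries, with ties broken by a fixed rule.

**Definition 10 (Claims and answers).** *A* claim of depth $d$ *is a pair $(z,y)\in\mathbb K^R\times\mathbb K$. It is* true *if $P_d(z)=y$.*

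*Every record makes the claim $(\mathbf 0,1)$ of depth $0$. A non-blank record with message $(\gamma_d,\eta_d)_d$ and coin $r$ also makes the claim $(\gamma_d(r),\eta_d(r))$ of depth $d$, for each $d=1,\dots,R$.*

*A message $(\gamma_d,\eta_d)_d$* answers register $i$ *if the following holds for every claim $(z,y)$ made by the record in that register, where $d$ is the depth of the claim:*

- *if $d<R$, then $\gamma_{d+1}(\xi_{i,0})=z^{d,0}$, $\gamma_{d+1}(\xi_{i,1})=z^{d,1}$, and $y=g_d\big(z,\eta_{d+1}(\xi_{i,0}),\eta_{d+1}(\xi_{i,1})\big)$;*
- *if $d=R$, then $y=P_R(z)$.*

Call a coin $r$ *lucky* for a message if $\eta_d(r)=P_d(\gamma_d(r))$ for some $d$ with $\eta_d\ne P_d\circ\gamma_d$. By counting roots, each message has at most $(2m+1)R^2\le2^{3m}$ lucky coins.

**Lemma 11.** *Suppose a message answers a register whose record makes a false claim of depth $d$. Then $d<R$, and every non-blank record with this message and a coin that is not lucky makes a false claim of depth $d+1$.*

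*Proof.* Let $(z,y)$ be the false claim. The second condition of Definition 10 excludes $d=R$. If $\eta_{d+1}=P_{d+1}\circ\gamma_{d+1}$, the first condition and Lemma 8 give $y=P_d(z)$, a contradiction. So these two polynomials differ, and they differ at every coin that is not lucky. □

It remains to prescribe the levels. For $i<m$, let *bit $i$* be $1$ if the record in register $i$ has level exactly $i$, and $0$ otherwise. These bits form the *counter*, a number in $\{0,\dots,2^m-1\}$ that is initially zero. An unaudited move of level $j$ sets bit $j$, clears all lower bits and preserves all higher bits.

The *due level* is the position of the lowest zero bit, or $m$ if there is none. An unaudited move of the due level thus increments the counter.

*Example 12.* For $m=3$, the due levels are $0,1,0,2,0,1,0,3$. The fourth move stays in register $2$ until the end. If the prover ignores its claims in the fifth move, he faces them again in the sixth, seventh and eighth.

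**Definition 13 (Honest move).** *A move $(Y,j)$ is* honest *if $j$ is the due level and the message of $Y$ answers every register.*

**Lemma 14.** *In time polynomial in $|x|$, one can construct an address length $\ell$ and an oracle circuit $C$ such that:*

1. *a dishonest move passes an audit with probability at most $\frac12$, for every $\pi$;*
2. *an honest move passes with probability $1$ for some $\pi$, provided its table and the tables in the registers begin with codewords.*

*Proof.* Let $\mathcal R$ consist of the pairs

$$\big((x,i,j',r),\ \mathrm{Enc}(\mu)\,\mathrm{Enc}(\mu')\big)$$

such that $\mu$ answers register $i$ when that register holds a record with message $\mu'$, level $j'$ and coin $r$. This set is decidable in polynomial time. Indeed, one first checks that the second component has the required length $8\Lambda^2\ge R$. Then one recovers $\mu,\mu'$ by linear algebra and uses Lemma 8(3).

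The circuit checks that $j$ is due. For each register, it also runs the verifier of Theorem 9 on the first $4\Lambda^2$ entries of $Y$ followed by those of the register's table. Each of these runs uses its own part of $\pi$ and of $\rho$. The circuit accepts if all checks succeed. This oracle computation takes time polynomial in $|x|$, so it yields a circuit of polynomial size with polynomial address length.

The second claim follows from Theorem 9(1). For the first, a move of the wrong level is always rejected. Suppose that the verifier for register $i$ accepts with probability above $\frac12$. Then the two strings are each within relative distance $\frac1{10}$ of codewords $\mathrm{Enc}(\mu)$ and $\mathrm{Enc}(\mu')$ that form a member of $\mathcal R$. Since $\frac1{10}<\frac18$, the messages of the two tables are $\mu$ and $\mu'$. So the message of $Y$ answers register $i$. □

Let $\mathcal G_x$ be the audit game with these parameters and this circuit.

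### 4.1 Correctness

We now prove the main result.

**Theorem 15 (Lower bound).** *Let $\mathcal L\in\mathrm{EXPSPACE}$. Given $x$, and $n\ge 1$ in unary, one can construct in polynomial time an MDP $\mathcal M$ and an $(\mathbf F,\mathbf G)$-formula $\varphi$ such that*

$$x\in\mathcal L\ \Longrightarrow\ \mathrm{val}(\mathcal M,\varphi)=1,\qquad x\notin\mathcal L\ \Longrightarrow\ \mathrm{val}(\mathcal M,\varphi)\le2^{-n}.$$

*All nonzero transition probabilities are $\frac12$ or $1$, and there are $O(\log(|x|+n))$ propositions.*

We begin with the positive instances.

**Proposition 16 (Completeness).** *If $x\in\mathcal L$, then $\mathrm{val}(\mathcal G_x)=1$.*

*Proof.* The prover always chooses the due level and the codeword of an exact message. All claims in the registers are then true. Definition 10 prescribes at most $2m+2$ values of each new curve, at distinct arguments, so the curves can be found by interpolation. With $\eta_d=P_d\circ\gamma_d$, the remaining conditions follow from Lemma 8(2).

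Every move is therefore honest. The blank table also begins with a codeword, because the code is linear. An audit takes place by move $2^m$ at the latest, and the prover passes it by Lemma 14. □

For the negative instances, give a move of level $j<m$ the *weight* $2^j$, and a move of level $m$ the weight zero. For a finite play, let $H$ and $D$ be the total weights of its honest and dishonest moves, including the audited move. The next two lemmas show that the prover needs much dishonest weight, whether he waits for an audit or goes for level $m$.

**Lemma 17.** *Every finite play satisfies $H\le m(2^m+D)$.*

*Proof.* For $j<m$, let $h_j$ and $d_j$ count the honest and dishonest moves of level $j$. Put $n_m=1$ and $n_j=n_{j+1}+h_j+d_j$.

An honest move of level $j$ finds a record of level greater than $j$ in register $j$, and either overwrites it or ends the play. Counting the blank one, there are at most $n_{j+1}$ such records. Thus $h_j\le n_{j+1}$, and

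$$2^jn_j\le2^{j+1}n_{j+1}+2^jd_j.$$

Iterating gives $2^jh_j\le2^jn_j\le2^m+D$. Now sum over $j<m$. □

**Lemma 18.** *Let $x\notin\mathcal L$. If a play ends with an honest move of level $m$, and no coin drawn is lucky for the message of its move, then $D\ge2^{m-2}$.*

*Proof.* Regard the blank record as written by an honest move number $0$. For an honest move $v>0$, let $c_v$ be one plus the counter just before $v$, and let $D_v$ be the weight of the dishonest moves before $v$. Put $c_0=D_0=0$. If $v$ is not audited, $c_v$ is the counter just after $v$.

Consider an honest move $v>0$. Let $i$ be the least register that, just before $v$, holds the record of an honest move. It exists because register $m$ is blank. Call that move $u$ the *parent* of $v$. We claim that

$$c_v-c_u\le1+2(D_v-D_u).\tag{1}$$

The move $u$ has level at least $i$, so all bits below $i$ were zero just after it. All moves strictly between $u$ and $v$ have level below $i$, so the other bits have not changed. Hence $c_v-c_u\le2^i$, which proves (1) for $i=0$.

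If $i>0$, register $i-1$ holds the record of a dishonest move. This move came after $u$, because $u$ also wrote to register $i-1$. Its level is therefore exactly $i-1$, and $D_v-D_u\ge2^{i-1}$. This proves (1).

Now follow parents from the last move back to move $0$, and let $k$ be the number of steps in this chain. The last move has $c_v=2^m$, so summing (1) gives $2^m\le k+2D$.

Since $x\notin\mathcal L$, the blank record makes a false claim of depth $0$. Each later move in the chain answers a register holding the record of its parent. By Lemma 11 and induction, the parent of the last move makes a false claim of depth $k-1$, and $k-1<R$. Thus $k\le R=2^{m-1}$, and $D\ge2^{m-2}$. □

**Proposition 19 (Soundness).** *If $x\notin\mathcal L$, then $\mathrm{val}(\mathcal G_x)\le1-\frac1{136m}$.*

*Proof.* Fix a strategy, and let $\delta$ be the probability that the audited move is dishonest. The honesty of a move is determined before it is decided whether to audit it. A move of level below $m$ is audited with probability $2^{-q}$ times its weight. Summing over all moves, we obtain

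$$2^{-q}\,\mathbb E[D]\le\delta$$

and, by Lemma 17,

$$\Pr[\text{the audited move is honest and has level}<m]=2^{-q}\,\mathbb E[H]\le m2^{m-q}+m\delta\le\tfrac14+m\delta.$$

The expected number of moves is at most $2^q$, and each coin is drawn after its message is fixed. So a lucky coin occurs with probability at most $2^q2^{3m}/2^b=\frac14$. By Lemma 18 and Markov's inequality,

$$\Pr[\text{the audited move is honest and has level }m]\le\tfrac14+\frac{\mathbb E[D]}{2^{m-2}}\le\tfrac14+32m\delta.$$

An audit occurs almost surely. Hence $1\le\frac12+(33m+1)\delta$, and so $\delta\ge\frac1{68m}$. By Lemma 14, the prover loses with probability at least $\delta/2$. □

*Proof (of Theorem 15).* Apply Theorem 6 to $\mathcal G_x$ with $136mn$ copies, and use Propositions 16 and 19 together with $(1-\frac1{136m})^{136mn}\le2^{-n}$. □

## 5 The Product with the Deterministic Automaton

We now prove the property of the automaton of [KE12] that makes the lower bound tight. Fix $\mathcal M$ and $\varphi$. Let $\theta_1,\dots,\theta_t$ be the subformulae of $\varphi$ of the form $\mathbf F\psi$ or $\mathbf G\psi$, each listed after its own subformulae. We may assume $t\ge1$. The *type* of a word is the vector in $\{0,1\}^t$ of their truth values.

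For a letter $\alpha\in2^{Ap}$ and $\tau\in\{0,1\}^t$, define the value $\psi(\alpha,\tau)$ of a subformula by one-step unfolding. Literals are evaluated on $\alpha$, Boolean operators as usual, and

$$\theta_i(\alpha,\tau)=\begin{cases}\psi(\alpha,\tau)\vee\tau_i&\text{if }\theta_i=\mathbf F\psi,\\ \psi(\alpha,\tau)\wedge\tau_i&\text{if }\theta_i=\mathbf G\psi.\end{cases}$$

Let $h_\alpha(\tau)=(\theta_i(\alpha,\tau))_{i\le t}$ and $h_{\alpha_1\cdots\alpha_n}=h_{\alpha_1}\circ\dots\circ h_{\alpha_n}$. If $w$ has type $\tau$, then $uw$ has type $h_u(\tau)$. After reading $w[0]\cdots w[n]$, the automaton stores the Boolean function

$$f_n(\tau)=\varphi\big(w[0],h_{w[1]\cdots w[n]}(\tau)\big).$$

This is the logical component of the state in [KE12], with the current letter substituted. By construction,

$$w\models\varphi\iff f_n(\text{type of }w_{n+1})=1.\tag{2}$$

The *product* has the states $(s,f)$ with $s\in S$ and $f:\{0,1\}^t\to\{0,1\}$. Its initial state is $(s_0,\varphi(\lambda(s_0),\cdot))$. An action leading from $s$ to $s'$ leads from $(s,f)$ to $(s',f\circ h_{\lambda(s')})$ with the same probability.

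**Definition 20 (Transient step).** *Let $E$ be an end component of $\mathcal M$. A state $(s,f)$ is* settled for $E$ *if $s\in S_E$ and $(s,f)$ lies in a bottom strongly connected component of the product restricted to the actions of $E$. A step taking action $a$ in $(s,f)$ is* recurrent *if $(s,f)$ is settled for some end component containing $a$. Otherwise it is* transient*.*

Every recurrent step takes place inside an end component of the product.

**Theorem 21.** *Let $p$ be the least positive transition probability of $\mathcal M$, and put*

$$K=t+2+\lceil1/p\rceil,\qquad N=(2K|A|)^{|A|}.$$

*From every state of the product and under every scheduler, the expected number of transient steps is at most $N$.*

The reason is that a sufficiently rich suffix erases the effect of earlier occurrences of its letters. This is a quantitative form of a classical algebraic property of the logic [CPP93]; compare also [BLW13, Proposition 3.8].

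**Lemma 22.** *Let $\Gamma$ be a set of letters, and let $z$ be a concatenation of $t$ words, each containing exactly the letters of $\Gamma$. Then $h_{uz}=h_z$ for all $u\in\Gamma^*$.*

*Proof.* Call $\tau$ *$i$-stable* if no $h_\alpha$ with $\alpha\in\Gamma$ changes its first $i$ coordinates. The first $i$ coordinates of $h_\alpha(\tau)$ depend only on those of $\tau$, so these maps preserve $i$-stability.

Let $\tau$ be $(i-1)$-stable and $\theta_i=\mathbf F\psi$. While letters of $\Gamma$ are applied to $\tau$, the first $i-1$ coordinates remain fixed. Thus $h_\alpha$ acts on coordinate $i$ by disjunction with the constant $\psi(\alpha,\tau)$. Once every letter of $\Gamma$ has been applied, none of them changes this coordinate again. The case $\theta_i=\mathbf G\psi$ is dual.

Every vector is $0$-stable, and each factor of $z$ raises stability by one. So $h_z(\tau)$ is fixed by every $h_\alpha$ with $\alpha\in\Gamma$. □

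For a nonempty set $E$ of actions, cut a sequence of actions from $E$ greedily into *rounds*. A round is *complete* as soon as it contains every action of $E$, and then the next one starts.

**Lemma 23.** *Let $E$ be an end component. A path of the product that uses only actions of $E$ has no transient step after its first $t+1$ complete rounds.*

*Proof.* Let these rounds lead from $(s,f)$ to $(s',f\circ h_z)$, where $z$ lists the labels of the states entered. The sources of the actions in each round cover $S_E$. Using rounds $2,\dots,t+1$, we see that $z$ satisfies the assumption of Lemma 22 for $\Gamma=\lambda(S_E)$.

Take any continuation within $E$. Extend it within $E$ until its first component is $s$, and then repeat the original path of $\mathcal M$. For some $u\in\Gamma^*$, this leads to

$$(s',f\circ h_{zuz})=(s',f\circ h_z).$$

So this state can be reached again from every state reachable from it within $E$. It therefore lies in a bottom component, and all later steps within $E$ are recurrent. □

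*Proof (of Theorem 21).* For $E\subseteq A$, let $X_E$ count the transient steps before the first action outside $E$. Let $N_j$ be the supremum of $\mathbb E[X_E]$ over all sets with $|E|\le j$, all starting states and all schedulers. Clearly $N_0=0$.

Fix $E$ with $1\le|E|\le j$, and cut the run before the first action outside $E$ into rounds. An incomplete round avoids some $a\in E$, and so does a complete round without its last step. Hence the number of transient steps in a round is at most $1+\sum_{a\in E}X_{E\setminus\{a\}}$, with each term counted from the start of that round. Given the history up to that start, its expectation is at most $1+jN_{j-1}$.

We next bound the expected number of rounds that matter.

- If $E$ is an end component, only the first $t+1$ rounds contain transient steps, by Lemma 23.
- Suppose some $a\in E$ has a successor outside $S_E$. Each use of $a$ then forces the run to leave $E$ with probability at least $p$. So the expected number of complete rounds is at most $1/p$, and the expected number of rounds started is at most $1+1/p$.
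- Otherwise, there are $s,s'\in S_E$ such that $s'$ is unreachable from $s$ within $E$. Two complete rounds would visit $s$ and later $s'$, so at most two rounds are started.

In all cases $\mathbb E[X_E]\le K(1+jN_{j-1})$. By induction, $N_j\le(2K|A|)^j$ for $j\le|A|$. Taking $E=A$ proves the theorem. □

## 6 Complexity

We derive the upper bound and then compare approximate with exact model checking.

**Theorem 24 (Upper bound).** *Given an MDP $\mathcal M$, an $(\mathbf F,\mathbf G)$-formula $\varphi$ and $k$ in binary, one can compute in exponential space a rational $v$ with*

$$v\le\mathrm{val}(\mathcal M,\varphi)\le v+2^{-k}.$$

*Proof.* We first reduce to reachability. Let $\Gamma$ be a nonempty set of letters. All words over $\Gamma$ that contain each of its letters infinitely often have the same type $\tau_\Gamma$, computable in polynomial time. Indeed, this class of words is closed under suffixes. By induction, the argument $\psi$ of each $\theta_i$ depends on this class only on the first letter. So $\mathbf F\psi$ holds if some letter of $\Gamma$ satisfies $\psi$, and $\mathbf G\psi$ holds if all do.

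Let $W$ be the set of product states $(s,f)$ such that $s\in S_E$ and $f(\tau_{\lambda(S_E)})=1$ for some end component $E$. By (2), playing uniformly in $E$ from such a state satisfies $\varphi$ almost surely. Conversely, the actions taken infinitely often almost surely form an end component, so by (2) almost every run satisfying $\varphi$ visits $W$. Let $V(y)$ be the maximal probability of reaching $W$ from the product state $y$. Then $\mathrm{val}(\mathcal M,\varphi)$ is the value of $V$ at the initial state.

Write $y\leadsto y'$ if some path, possibly empty, leads from $y$ to $y'$ by recurrent steps. Each such step stays in a bottom component, in which uniform play reaches every state almost surely. Hence $y\leadsto y'$ implies $V(y)\ge V(y')$.

Let $V_0(y)=1$ if $y\leadsto y'$ for some $y'\in W$, and $V_0(y)=0$ otherwise. Put

$$V_{i+1}(y)=\max\Big(V_0(y),\ \max_{y\leadsto y',\ a\text{ available in }y'}\ \sum_{y''}\Pr(y''\mid y',a)\,V_i(y'')\Big).$$

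By induction, $V_i\le V$. Also, under any scheduler, the probability of reaching $W$ from $y$ with at most $i$ transient steps is at most $V_i(y)$. This is clear if $V_0(y)=1$ or $i=0$. Otherwise a transient step must precede the visit to $W$. The first one starts in a state $y'$ with $y\leadsto y'$, and we apply induction after conditioning on the history up to that step.

By Theorem 21 and Markov's inequality, from any state the probability of at least $2N$ transient steps is at most $\frac12$. Restarting this estimate after every $2N$ transient steps, the probability of at least $2Nk$ of them is at most $2^{-k}$. Therefore

$$V_{2Nk}\le V\le V_{2Nk}+2^{-k}.$$

It remains to compute $V_{2Nk}$. A product state takes $2^t+O(\log|S|)$ bits. By enumerating the sets $E$ and using Savitch's theorem, we can decide settledness, membership in $W$ and the relation $\leadsto$ in space polynomial in $2^t+|\mathcal M|+|\varphi|$.

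We evaluate the recursion depth first, enumerating $y'$ and $a$ at each level. If $Q$ is the product of all denominators in $\mathcal M$, then $V_i$ is a multiple of $Q^{-i}$. The depth $2Nk$ and the space for one level are thus both exponential in the input size. □

**Corollary 25.** *For every fixed $0<\varepsilon<\frac12$, approximating $\mathrm{val}(\mathcal M,\varphi)$ within additive error $\varepsilon$, for explicit MDPs and $(\mathbf F,\mathbf G)$-formulae, is EXPSPACE-hard and possible in exponential space.*

*Proof.* Use Theorem 24, and Theorem 15 with $2^{-n}<1-2\varepsilon$. □

Since the fragment is closed under negation, the same holds for minimal probabilities.

For comparison, we record the known complexity of the exact problem. Its hardness is stated in [BLW13] for the logic that also has the past version of $\mathbf F$. Audit games give a short proof in our syntax.

**Proposition 26 ([ALM03, BLW13]).** *Deciding $\mathrm{val}(\mathcal M,\varphi)=1$ for $(\mathbf F,\mathbf G)$-formulae is 2EXPTIME-complete.*

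*Proof.* Membership follows by constructing and solving the product. For hardness, take an alternating exponential-space machine with binary branching whose branches all halt [CKS81]. Regard a halting configuration as its own successor.

Let $m=q=b=1$. A table holds a configuration and a choice bit. The circuit rejects level $1$. Otherwise it picks a random cell and checks that it does not contain the rejecting state and has the correct content. If register $0$ is blank, the correct content is that of the initial configuration. If not, it is determined by the three corresponding cells in register $0$. Existential branching is resolved by the choice bit, and universal branching by the stored coin.

If the machine accepts, the prover follows an accepting computation tree and wins almost surely. If it rejects, let $T$ bound the length of its branches. Against any deterministic strategy, some sequence of coins forces a move that fails the check at some cell within $T+1$ moves. The probability that this sequence occurs, that this move is audited and that this cell is chosen has a positive lower bound independent of the strategy. So the value is below $1$. Now apply Theorem 6. □

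## 7 Discussion on Extensions

The lower bound does not depend on the kind of automaton used. Consider any translation running in singly exponential time whose output can be analysed together with the MDP in polynomial time. It may use nondeterminism, generalized acceptance conditions or knowledge of the MDP, and it need not preserve the language. Unless EXPTIME = EXPSPACE, it cannot guarantee any fixed additive error below $\frac12$.

Our reduction uses a growing, though only logarithmic, number of propositions. We do not determine the complexity for a fixed set $Ap$.

The authors of [KE12] propose to handle the operator $\mathbf X$ by storing several recent letters. Theorem 15 applies to that larger fragment as well, but our proof of Theorem 24 does not. Storing the letters in the MDP can increase $|A|$ exponentially, and the bound of Theorem 21 is exponential in $|A|$. The same obstacle arises for symbolically described MDPs. We leave both cases open.

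Finally, Theorem 24 relies on the opponent being random. Two-player games on graphs have value $0$ or $1$, so their 2EXPTIME-hardness for the fragment [ALM03] is unaffected by approximation.

## 8 Conclusions

We have determined how far the worst case of model checking explicit MDPs against the (**F**,**G**)-fragment can be improved by allowing an error. The complexity drops from 2EXPTIME to EXPSPACE, because runs of the product with the automaton of [KE12] make only exponentially many transient steps in expectation. It drops no further, even if one only has to tell probability one from probability almost zero.
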